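\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\MyHeader}[1]{ \begin{flushleft}\textbf{#1}\end{flushleft} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Reciprocity and the exactness of the Poisson overflow equations for large lost sales networks with lateral transshipments}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
We study the Poisson overflow equations for networks of lost sales stores with $q=1$, Poisson demand and a common lead time distribution. A store accepts a request with a probability which may depend on its inventory level, but not on the origin of the request. For networks with bounded parameters and reciprocal transshipments, we prove that the equations give the equilibrium distribution, on average over the stores, in the limit where overflow is spread over many partners. This holds at every load and for every lead time distribution with finite mean. For regions joined by an irreducible transshipment matrix we prove the converse: the equations are asymptotically exact for all stores and lead times if and only if the matrix is reversible. An application gives a one-way ring of ordinary stores whose limiting fraction of lost sales is strictly larger with constant lead times than with exponential ones. \\
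\\
\emph{Keywords: Inventory, transshipments, lost sales, insensitivity, Erlang fixed point}
\end{abstract}

\section{Introduction}

Systems with lateral transshipments are usually evaluated one store at a time. The requests passed to a store are treated as an extra Poisson demand, and the rates of these demands are found from a system of equations \cite{Ax,WAH}. Johnston \cite{Jo} solves the single store with $q=1$, constant lead time and inventory level dependent demand, and applies the solution in this way to two stores. The single store formula involves the lead time only through its mean \cite{Bru}. The method therefore predicts the same insensitivity for a network, and simulations have supported this \cite{AV}. Overflow from a single store is not Poisson, so the place to expect exactness is a large network in which each store has many partners. Our aim is to find out when the method is right there.

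For loss networks with fixed routing, the analogous Erlang fixed point is known to be asymptotically exact in such limits \cite{HK,Ke}. Those networks have a product form, which is lost when requests overflow. With overflow there are limit theorems over finite time intervals \cite{GM}, and equilibrium results for exponential holding times \cite{CJPB,MR}. For general holding times the obstacle is to show that the limiting dynamics settle at the fixed point. In the related model with power-of-$d$ routing, for example, \cite{VMM} proves that the fixed point is insensitive and leaves this step as a conjecture.

We show that for transshipments the answer depends on the pattern in which stores help each other. If the pattern is reciprocal, the method is asymptotically exact for every common lead time distribution with finite mean (Theorem \ref{main}). For regions joined by an irreducible matrix, every other pattern makes it fail for some stores with constant lead time (Theorem \ref{converse}). The failure can occur with ordinary stores holding one unit each, and can raise the fraction of sales lost (Theorem \ref{ring}). We do not treat cutoff levels above $1$, which reserve stock for a store's own customers, or lead time distributions which differ between stores.

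Several ideas are borrowed. Relative entropy serves as a Lyapunov function for Markovian loss networks in \cite{Ti}. Comparing the likelihood of a path with that of its time reversal is standard in the study of entropy production \cite{LS}. Our use of convexity across a time delay is in the spirit of \cite{ZF}. Oscillations of a large queueing network, caused by a different mechanism, were found in \cite{RSV}.

\section{Model}

There are $n$ stores. Store $i$ follows the policy $(r,q)=(S_i-1,1)$, so its inventory level $l_i$ lies in $\{0,\ldots,S_i\}$ and each sale triggers an order for one unit. Lead times are independent, with a distribution $G$ on $(0,\infty)$ of mean $\tau<\infty$. We write $L$ for a generic lead time.

A customer carries a \emph{list} $\sigma$ of distinct stores. Customers with list $\sigma$ arrive as a Poisson process with rate $\gamma_\sigma$, independently for different lists. The request is passed along the list without delay until a store accepts it and supplies a unit. If none does, the sale is lost. Store $i$ accepts with probability $g_i(l_i)$, where $g_i$ is nondecreasing and $g_i(0)=0<g_i(1)$. A store is \emph{ordinary} if $g_i(l)=1$ for $l\ge1$.

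For $p\in[0,1]^n$ put
\begin{equation}
\Lambda_i(p)=\sum_{\sigma\ni i}\gamma_\sigma\prod_{j\text{ before }i\text{ in }\sigma}(1-p_j),
\qquad f_i(p)=p_i\Lambda_i(p).
\end{equation}
With $g(l)=(g_j(l_j))_j$, store $i$ receives requests at rate $\Lambda_i(g(l))$ and sells at rate $f_i(g(l))$. Since $\sum_i f_i=\sum_\sigma\gamma_\sigma\bigl(1-\prod_{j\in\sigma}(1-p_j)\bigr)$, we have
\begin{equation}\label{signs}
\partial_jf_i\le0\quad(i\ne j),\qquad \sum_i\partial_jf_i\ge0 .
\end{equation}

Let $\gamma_i$ be the total rate of the lists which begin with $i$. Let $\gamma_{ji}$ be the total rate of the lists in which $j$ comes before $i$, and put $\delta=\max\gamma_{ji}$. A small $\delta$ means that overflow is spread over many partners.

\begin{assumption}\label{bounded}
There is a number $B\ge2$ such that for every store
$$S_i\le B,\qquad g_i(1)\ge 1/B,\qquad \gamma_i\ge1/B,\qquad \sum_{\sigma\ni i}|\sigma|\gamma_\sigma\le B .$$
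\end{assumption}

It follows that $1/B\le\Lambda_i\le B$, that $|\partial_j\Lambda_i|\le\gamma_{ji}$, and that the row and column sums of $(\gamma_{ji})$ are at most $B$.

The outstanding orders are dominated by an $M/G/\infty$ queue, and the network regenerates when there are none. So it has an equilibrium. Let $a_i(l)$ be the long run fraction of time which store $i$ spends at level $l$.

An isolated store with constant request rate $\Lambda$ has the distribution \cite{Bru,Jo}
\begin{equation}\label{single}
\pi_i(l;\Lambda)\ \propto\ \frac{1}{(S_i-l)!}\prod_{k=l+1}^{S_i}\tau\Lambda g_i(k).
\end{equation}
Put $F_i(\Lambda)=\sum_l g_i(l)\pi_i(l;\Lambda)$. The \emph{Poisson overflow equations} are
\begin{equation}\label{overflow}
p_i=F_i(\Lambda_i(p)),\qquad 1\le i\le n .
\end{equation}
They have exactly one solution $p^*$ (see appendix). We write $\Lambda_i^*=\Lambda_i(p^*)$ and $\pi_i^*=\pi_i(\cdot\,;\Lambda_i^*)$.

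\begin{definition}
The network is \emph{reciprocal} with weights $w_i>0$ if $w_i\,\partial_j\Lambda_i=w_j\,\partial_i\Lambda_j$ on $[0,1]^n$ for all $i,j$.
\end{definition}

\begin{example}
Suppose each customer has a set of stores and tries them in a uniformly random order, so that $\gamma_\sigma$ is unchanged when $\sigma$ is permuted. Exchanging $i$ and $j$ in each list shows that the network is reciprocal with $w_i=1$. The stores may all be different.
\end{example}

\begin{example}\label{regional}
A \emph{regional network} has $K\ge2$ regions of $N$ stores each. A store in region $I$ has parameters $S_I,g_I$, and its own customers arrive at rate $\gamma_I>0$. Of these, a stream of rate $\gamma_{IJ}$ has as second choice a uniformly chosen store of region $J\ne I$. The others have no second choice. Equations \eqref{overflow} reduce to $K$ equations, not depending on $N$, with
$$\Lambda_I(p)=\gamma_I+\sum_J\gamma_{JI}(1-p_J).$$
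The matrix $\Gamma=(\gamma_{IJ})$ is \emph{reversible} if $w_I\gamma_{JI}=w_J\gamma_{IJ}$ for some positive weights, and this is the same as reciprocity. Two regions which help each other are always reciprocal. With ordinary stores, $\gamma_{12}=\gamma_1$ and $\gamma_{21}=\gamma_2$, we get the two equations of \cite{Jo} with both cutoff levels equal to $1$.
\end{example}

\section{Results and procedure}

We write $\|\cdot\|$ for the $\ell^1$ norm of a vector.

\begin{theorem}\label{main}
Fix $G$, $B$ and $\varepsilon>0$. There is $\delta_0>0$ with the following property. If a network satisfies Assumption \ref{bounded}, has $\delta\le\delta_0$, and is reciprocal with weights in $[1/B,B]$, then in equilibrium
\begin{equation}\label{exact}
\frac1n\sum_{i=1}^n\Bigl(\|a_i-\pi_i^*\|+\E\,|\Lambda_i(g(l))-\Lambda_i^*|\Bigr)\le\varepsilon .
\end{equation}
If $G$ is exponential, the same holds without reciprocity.
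\end{theorem}

Store $i$ sells at the long run rate $\sum_l(S_i-l)a_i(l)/\tau$. So \eqref{exact} controls the lost sales per store as well as the average inventory.

\begin{theorem}\label{converse}
Fix the rates $\gamma_I$ and an irreducible matrix $\Gamma$ as in Example \ref{regional}. The following are equivalent.\\
A) $\Gamma$ is reversible.\\
B) For every choice of the $S_I$, the $g_I$ and $G$, we have $a_I\to\pi_I^*$ for all $I$ as $N\to\infty$.\\
C) The same holds for every choice of the $S_I$, the $g_I$ and a constant lead time.
\end{theorem}

The counterexamples in this theorem use level dependent acceptance. With longer lists, ordinary stores are enough.

\begin{theorem}\label{ring}
Take three regions of $m$ ordinary stores each, with $S_i=1$ and $\tau=1$. Customers of region $I$ arrive at total rate $\gamma m$ and try $D$ distinct stores of region $I$, chosen uniformly. With probability $\alpha$ the list continues with $D$ distinct uniformly chosen stores of region $I+1 \pmod 3$. Let $\ell_m$ be the fraction of sales lost, and let $\ell^*$ be the fraction given by \eqref{overflow}, which does not depend on $m$.

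With exponential lead times, $\ell_m\to\ell^*$. For each $\gamma>1$ and each large enough $D$ there is $\alpha\in(0,1)$, with $\alpha=O(1/D)$, such that with constant lead time $\liminf_{m\to\infty}\ell_m>\ell^*$.
\end{theorem}

The proofs give no useful rate of convergence in Theorem \ref{main}, and no estimate of the size of the gap in Theorem \ref{ring}.

We proceed in four steps. First we derive an inequality for one store whose request rate varies in time. Next we show that reciprocity gives the opposite inequality for the sum over stores, and that near equality forces the distribution \eqref{single}. Then we study large stores, and show that an attracting oscillation of their fluid equation, reached from near its rest point, keeps the equilibrium away from $\pi^*$. Finally we construct such oscillations.

From now on we choose the unit of time so that $\tau=1$, enlarging $B$ if necessary. The letters $c$ and $C$ denote positive constants which may change from line to line. In sections \ref{onestore} and \ref{network} they depend only on $B$.

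\section{One store with a time dependent request rate}\label{onestore}

Consider one store on $[0,T]$, $T\ge1$, with a deterministic measurable request rate $\Lambda(t)\in[1/B,B]$. Let $X(t)$ be the collection of times remaining on its outstanding orders. We take $X(t)$ and $l(t)$ to be right continuous. The initial state $X(0)$ is fixed. Let $R$ be its largest element, or $0$ if it is empty, and put $\rho=1+\min(R,T)$. Orders placed in $(0,T]$ are called \emph{new}. Define
$$\mu_l(t)=\Pr(l(t)=l),\qquad p(t)=\E\,g(l(t)),\qquad \phi(t)=\Lambda(t)g(l(t)),$$
$$f(t)=\Lambda(t)p(t),\qquad d(t)=\int_{(0,t]}f(t-L)\,G(dL).$$
Thus $f$ and $d$ are the expected rates at which new orders are placed and delivered. The quantity which will measure distance from equilibrium is
\begin{equation}\label{defH}
H=2+2B\log B+\int_0^T(f-d)\log\Lambda\;dt .
\end{equation}

\subsection{Reversing time}

Below, $\sum_s$ runs over the times at which new orders are placed. The sum $\sum_e$ runs over the times $e\le T$ at which new orders are delivered, and in it $L$ is the lead time of the order delivered. Products are written in the same way.

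\begin{lemma}\label{reverse}
For every bounded measurable function $\theta(t,X,L)$,
\begin{equation}\label{entropy}
\E\Bigl[\sum_e\theta(e,X(e),L)-\int_0^T\!\!\int\phi(t)\bigl(\exp\theta(t,X(t),L)-1\bigr)G(dL)\,dt\Bigr]\le H-1 .
\end{equation}
In particular $H\ge1$.
\end{lemma}

\begin{proof}
Represent the new orders as points $(s,L)$. Let $Q$ be the law of a Poisson process of such points with intensity $ds\,G(dL)$ on $[0,T]\times(0,\infty)$. Under $Q$ the level may be negative, and there we put $g=0$. The true law has density $\exp(T)Z$ with respect to $Q$, where
$$Z=\prod_s\Lambda(s)g(l(s-))\ \exp\Bigl(-\int_0^T\phi\,dt\Bigr).$$
Put $\psi(t,L)=\phi(t)\exp\theta(t,X(t),L)$ and
$$Z'=\prod_e\psi(e,L)\ \exp\Bigl(-\int_0^T\!\!\int\psi(t,L)\,G(dL)\,dt\Bigr).$$
Under $Q$ the points $(e,L)$ with $e=s+L\le T$ form a Poisson process with intensity $1_{\{L\le e\}}de\,G(dL)$. They are independent of the orders delivered after $T$. The function $\psi(t,\cdot)$ is determined by the orders delivered strictly after $t$, so it is predictable when time is read backwards from $T$. The likelihood ratio
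$$\prod_e\psi(e,L)\ \exp\Bigl(-\int_0^T\!\!\int_{(0,t]}(\psi(t,L)-1)\,G(dL)\,dt\Bigr)$$
therefore has mean $1$ under $Q$. It is at least $\exp(T-1)Z'$, because $\psi\ge0$ and $\int_0^T\Pr(L\le t)\,dt\ge T-1$. Hence under the true law $\E(Z'/Z)\le\exp(1)$, and Jensen's inequality gives $\E\log(Z'/Z)\le1$.

Now $\log(Z'/Z)$ is the expression in brackets in \eqref{entropy} plus
$$\Bigl(\sum_e\log\Lambda(e)-\sum_s\log\Lambda(s)\Bigr)+\Bigl(\sum_e\log g(l(e))-\sum_s\log g(l(s-))\Bigr).$$
The first difference has mean $-\int(f-d)\log\Lambda\,dt$. Almost surely no sale or new delivery coincides with another event. The numbers of steps $k-1\to k$ and $k\to k-1$ differ by at most one for each $k$, and the initial orders account for at most $S$ steps. So the second difference is at most $2B\log B$ in absolute value. This proves \eqref{entropy}, and $\theta=0$ gives $H\ge1$.
\end{proof}

\subsection{Two consequences}

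The new orders are a subset of a Poisson stream of rate $B$. So for $t\ge R$ the store is full with probability at least $\exp(-B)$, and $p(t)\ge p_0$, where $p_0=\exp(-B)/B$. Put $\tilde p=\max(p,p_0)$.

\begin{lemma}\label{passive}
$\displaystyle\int_0^T(f-d)\log\tilde p\;dt\le C\rho$.
\end{lemma}

\begin{proof}
Let $\tilde f=\Lambda\tilde p$ on $[0,T]$ and $\tilde f=1$ at negative times. Take $\theta=\log\bigl(\tilde f(t-L)/\tilde f(t)\bigr)$. Since $\tilde f=f$ on $[R,T]$ and $\E L=1$, the left side of \eqref{entropy} is
$$\int_0^T\!\!\int\Bigl[\tilde f(t-L)\log\frac{\tilde f(t-L)}{\tilde f(t)}-\tilde f(t-L)+\tilde f(t)\Bigr]G(dL)\,dt+O(\rho).$$
For any bounded function $k$,
\begin{equation}\label{telescope}
\Bigl|\int_0^T\!\!\int\bigl(k(t)-k(t-L)\bigr)G(dL)\,dt\Bigr|\le2\sup|k| .
\end{equation}
Using this with $k=\tilde f\log\tilde f-\tilde f$, the left side of \eqref{entropy} becomes $\int(f-d)\log\tilde f\,dt+O(\rho)$. Subtract $\int(f-d)\log\Lambda\,dt$ from both sides.
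\end{proof}

Write $\TV$ for total variation on $[0,T]$, and put $\kappa(M)=\E(L-M)^+$.

\begin{lemma}\label{local}
For each $l$ we have $\TV(\mu_l)\le C\sqrt{HT}$. For $1\le M\le\sqrt T$,
$$\int_0^T\|\mu(t)-\pi(\cdot\,;\Lambda(t))\|\,dt\le C\Bigl[M^2\bigl(\sqrt{HT}+\TV(\Lambda)\bigr)+\bigl(M^{-1}+\kappa(M)\bigr)T+\rho\Bigr].$$
\end{lemma}

\begin{proof}
Let $|h(t,X)|\le1$. If $H\le T$, apply \eqref{entropy} with $\theta=\pm h\sqrt{H/T}$, and use $\exp(x)-1\le x+x^2$ for $|x|\le1$. This gives
\begin{equation}\label{balance}
\Bigl|\E\Bigl[\sum_eh(e,X(e))-\sum_sh(s,X(s-))\Bigr]\Bigr|\le C\sqrt{HT}.
\end{equation}
If $H>T$, then \eqref{balance} is trivial.

The change in $\Pr(l(t)\ge k)$ over an interval is the expected number of steps $k-1\to k$ less the expected number of sales from level $k$. Take $h=\pm1_{\{l=k\}}$, choosing the sign separately on each interval of a partition. The initial orders contribute at most $S$, and the first claim follows.

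For the second claim fix $1\le k\le S$, and put
$$b_k(t)=\Lambda(t)g(k)\mu_k(t)-(S-k+1)\mu_{k-1}(t).$$
Let $Y(X)=\sum_{x\in X}\min(x,M)$, $V=Y1_{\{l=k-1\}}$ and $h=Y\,(1_{\{l=k\}}-1_{\{l=k-1\}})$. Both $V$ and $|h|$ are at most $SM$. The process $V$ changes in three ways.
\begin{enumerate}
\item At a sale it increases by $h(X(s-))$. If the sale is from level $k$, it increases by a further $\min(L,M)$, which has mean $1-\kappa(M)$.
\item At a delivery it decreases by $h(X(e))$.
\item While $l=k-1$, it decreases at a rate equal to $S-k+1$ less the number of remaining times above $M$. The expected number of these at time $t$ is at most $B\kappa(M)+S1_{\{t<R\}}$.
\end{enumerate}
Divide $[0,T]$ into intervals $J$ with lengths between $M^2$ and $2M^2$, and take the expected change of $V$ on each. Apply \eqref{balance} to $\pm h/(SM)$, with a sign for each interval. Deliveries of initial orders contribute at most $CM$ in all, so
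$$\sum_J\Bigl|\int_Jb_k\,dt\Bigr|\le C\bigl[M\sqrt{HT}+T/M+\kappa(M)T+\rho\bigr].$$
Also $\int_0^T|b_k|\le\sum_J|\int_Jb_k|+2M^2\TV(b_k)$, and $\TV(b_k)\le C(\sqrt{HT}+\TV(\Lambda))$.

Finally, $\pi(\cdot\,;\Lambda)$ is the distribution for which all the $b_k$ vanish. Solving for $\mu_{S-1},\ldots,\mu_0$ in turn and normalizing gives $\|\mu-\pi(\cdot\,;\Lambda)\|\le C\sum_k|b_k|$.
\end{proof}

\section{Equilibrium distribution of the network}\label{network}

In this section we prove Theorem \ref{main}.

\subsection{The decoupled network}

Fix the initial states of all stores. In the \emph{decoupled network} the stores are independent, with levels $\bar l_i(t)$. Store $i$ has the deterministic request rate $\Lambda_i(p(t))$, where $p_j(t)=\E\,g_j(\bar l_j(t))$. Changing the request rate of a store from $\Lambda$ to $\Lambda'$ changes its $p(t)$ by at most $\int_0^t|\Lambda-\Lambda'|$. So Picard iteration constructs this network.

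We use the usual coupling with the true network. Give each store a Poisson process of points $(t,u,L)$ with intensity $dt\,du\,G(dL)$, $u>0$. In either network, a point is a sale when $u$ is below the current sales rate of the store. Let $\eta(t)$ be the largest probability, over the stores, that the two histories of a store differ by time $t$.

The function $\Lambda_i$ is affine in each variable, so $\Lambda_i(g(\bar l(t)))$ has mean $\Lambda_i(p(t))$. By the Efron--Stein inequality its variance is at most $\sum_j\gamma_{ji}^2\le B\delta$. Therefore
$$\E\,|\Lambda_i(g(l(t)))-\Lambda_i(p(t))|\le B\eta(t)+\sqrt{B\delta},\qquad \eta(t)\le\int_0^t\bigl(B\eta+\sqrt{B\delta}\bigr).$$
By Gronwall's inequality, for $t\le T$,
\begin{equation}\label{coupling}
\eta(t)+\E\,|\Lambda_i(g(l(t)))-\Lambda_i(p(t))|\le C\sqrt\delta\,\exp(BT).
\end{equation}

\subsection{Time averages in the decoupled network}

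We use the notation of section \ref{onestore} with a subscript for the store. We wish to bound
$$\mathcal E=\frac1{nT}\sum_i\int_0^T\Bigl(\|\mu_i(t)-\pi_i^*\|+|\Lambda_i(p(t))-\Lambda_i^*|\Bigr)dt .$$

\MyHeader{Case 1 - The network is reciprocal}

Use the variables $y_i=\log p_i$ on the box $[\log p_0,0]^n$. The derivative of $w_if_i$ with respect to $y_j$ is $w_if_i$ if $j=i$, and $w_ip_ip_j\partial_j\Lambda_i$ otherwise. By reciprocity this matrix is symmetric. So there is a function $U$ with
$$\partial U/\partial y_i=w_if_i,\qquad U(0)=0 .$$
By \eqref{signs}, the symmetric matrix $U''_{ij}/(w_iw_j)$ has nonpositive entries off the diagonal and nonnegative column sums. It is diagonally dominant, so $U$ is convex. The operator norm of $U''$ is at most $C$.

Put $W(y)=y\cdot\nabla U(y)-U(y)$, so that $|W|\le Cn$. Then
\begin{equation}\label{bregman}
y\cdot\bigl(\nabla U(y)-\nabla U(y')\bigr)=W(y)-W(y')+\beta(y,y'),
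\end{equation}
where $\beta(y,y')=U(y)-U(y')-\nabla U(y')\cdot(y-y')\ge0$.

The term $\beta$ controls the sales rates. Let $v=y-y'$ and $k(u)=v\cdot U''(y'+uv)v$. Then $\beta=\int_0^1(1-u)k(u)\,du$, $k\le Cn$, and $\|U''v\|\le C\sqrt{nk}$. Splitting $\int_0^1\|U''v\|\,du$ at $1-x$ bounds it by $Cn\bigl(x+\sqrt{\beta/(nx)}\bigr)$ for $0<x\le1$. Hence
\begin{equation}\label{control}
\|\nabla U(y)-\nabla U(y')\|\le Cn\,\bigl(\beta(y,y')/n\bigr)^{1/3}.
\end{equation}

Now take $y_i(t)=\log\tilde p_i(t)$, with $y(t)=0$ for $t<0$. Let $\bar\rho$ be the average of the $\rho_i$. Multiply the inequality of Lemma \ref{passive} by $w_i$ and sum over the stores. Since $\|f(\tilde p)-f(p)\|\le C\|\tilde p-p\|$, replacing $p$ by $\tilde p$ in the sales rates costs $O(n\bar\rho)$, as does the convention for negative times. We get
$$\int_0^T\!\!\int y(t)\cdot\bigl(\nabla U(y(t))-\nabla U(y(t-L))\bigr)\,G(dL)\,dt\le Cn\bar\rho .$$
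By \eqref{bregman} and \eqref{telescope},
$$\int_0^T\!\!\int\beta\bigl(y(t),y(t-L)\bigr)\,G(dL)\,dt\le Cn\bar\rho .$$
Put $\zeta=(\bar\rho/T)^{1/6}$, and note that $1\le\bar\rho\le2T$. Inequality \eqref{control} and Jensen's inequality give
$$\sum_i\int_0^T|f_i-d_i|\,dt\le CnT\zeta^2 .$$
By \eqref{defH} we have $\sum_iH_i\le CnT\zeta^2$, and so $\sum_i\sqrt{H_iT}\le CnT\zeta$. The first part of Lemma \ref{local} gives
$$\sum_i\TV\bigl(\Lambda_i(p)\bigr)\le B\sum_j\TV(p_j)\le CnT\zeta .$$
The second part now bounds the average of $\|\mu_i(t)-\pi_i(\cdot\,;\Lambda_i(p(t)))\|$ over stores and time. This norm is at least $|p_i(t)-F_i(\Lambda_i(p(t)))|$, so Lemma \ref{fixed} of the appendix bounds the average of $|\Lambda_i(p(t))-\Lambda_i^*|$ as well. Since $\pi_i$ is Lipschitz in $\Lambda$, we find for $1\le M\le\sqrt T$
\begin{equation}\label{caseone}
\mathcal E\le C\bigl[M^2(\bar\rho/T)^{1/6}+M^{-1}+\kappa(M)\bigr].
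\end{equation}

\MyHeader{Case 2 - Lead times are exponential}

Here the standard monotonicity argument applies. We fix only the initial levels. The probabilities $x_{ik}=\Pr(\bar l_i\ge k)$, $1\le k\le S_i$, satisfy
$$\dot x_{ik}=(S_i-k+1)(x_{i,k-1}-x_{ik})-\Lambda_i(p)g_i(k)(x_{ik}-x_{i,k+1}),$$
and the distributions $\pi_i^*$ give a rest point $x^*$. Each $p_j$ is nondecreasing in $x$, so the Jacobian is nonnegative off the diagonal. The right sides add up to $\sum_iS_i-\sum_{i,k}x_{ik}-\sum_if_i(p)$. By \eqref{signs}, the column sums of the Jacobian are at most $-1$. Hence $\|x(t)-x^*\|\le Bn\exp(-t)$, and $\mathcal E\le C/T$.

\subsection{Average fraction of time spent at an inventory level}

Draw the initial state from the equilibrium of the true network. By stationarity and \eqref{coupling}, the left side of \eqref{exact} is at most
$$\E\,\mathcal E+C\sqrt\delta\,\exp(BT).$$
The expected number of orders of store $i$ with remaining time above $t$ is at most $B\kappa(t)$. So $\E\bar\rho\le1+B\int_0^T\kappa(t)\,dt$, which is $o(T)$. In Case 1, take expectations in \eqref{caseone} and choose $M$, then $T$, and then $\delta_0$. In Case 2, choose $T$ and then $\delta_0$. This proves Theorem \ref{main}.
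\begin{flushright} $\qed$ \end{flushright}

\section{The case of large stores}\label{large}

Take a regional network with constant lead time $1$, and multiply all demand rates by $m$. We keep the symbols $\Lambda_I,f_I$ for the rates before this multiplication. Let $S_I=\lfloor ms_I\rfloor$. Let the acceptance functions $g_I^m$ satisfy
$$\max_l|g_I^m(l)-g_I(l/m)|\to0\qquad(m\to\infty),$$
where $g_I:\R\to[0,1]$ is nondecreasing and Lipschitz. Constants in this section do not depend on $m$ or $N$.

Put $\phi(x)=f(g(x))$ for $x\in\R^K$. The \emph{fluid equation} is
\begin{equation}\label{fluid}
x(t)=s-\int_{t-1}^t\phi(x(v))\,dv .
\end{equation}
It is a vector form of an equation of Cooke and Yorke \cite{CY}. We assume that $x^*+\phi(x^*)=s$, and that all entries of $\phi^*=\phi(x^*)$ are positive.

Let $\mathcal X$ be the space of continuous functions $[0,1]\to\R^K$, with the supremum norm $|\cdot|$. The \emph{state} at time $t$ of any path $x$ is the element
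$$\xi_t(u)=\int_{t-1}^{t-1+u}\bigl(\phi(x(v))-\phi^*\bigr)dv$$
of $\mathcal X$. Under \eqref{fluid} we have $\xi_{t+1}=\Phi\xi_t$, where $\Phi\xi$ is the solution $\xi'$ of
\begin{equation}\label{map}
\xi'(u)=\int_0^u\bigl[\phi\bigl(x^*-\xi(1)+\xi(v)-\xi'(v)\bigr)-\phi^*\bigr]dv .
\end{equation}
The map $\Phi$ is Lipschitz on $\mathcal X$, and $\Phi0=0$.

\begin{definition}
A \emph{trap} is a closed set $\mathcal T\subset\mathcal X$, not containing $0$, such that\\
A) for some $k\ge1$ and $\eta>0$, every point within $\eta$ of $\Phi^k\mathcal T$ lies in $\mathcal T$;\\
B) there are points arbitrarily close to $0$ whose orbits under $\Phi$ meet $\mathcal T$.
\end{definition}

\subsection{Error in the fluid equation}

Let $x_I(t)$ be the average of $l_i(t)/m$ over the stores of region $I$. For later use, multiply the sales rates in region $I$ by a deterministic factor $1+u_I(t)$, with $|u_I|\le1/2$. Define the error $e(t)$ by
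\begin{equation}\label{error}
x_I(t)=s_I-\int_{t-1}^t(1+u_I(v))\,\phi_I(x(v))\,dv+e_I(t).
\end{equation}

\begin{lemma}\label{noise}
For each $\eta>0$ there are $T$, $c$ and $m_0$ such that for all $m\ge m_0$, all $N$, all $u$ and all initial states of the network,
$$\Pr\Bigl(\sup_{T-1\le t\le T}\|e(t)\|>\eta\Bigr)\le\exp(-cmN).$$
\end{lemma}

\begin{proof}
All stores of region $I$ have the same request rate $m\lambda_I(t)$, in which we include the factor $1+u_I$. We have $\lambda_I\le C$. Construct the sales processes as time changes of independent unit Poisson processes $\Pi_i$, and put $z_i=\sup_{v\le CmT}|\Pi_i(v)-v|/m$. For $1\le t\le T$, the scaled level $y_i=l_i/m$ satisfies
\begin{equation}\label{onelarge}
y_i(t)=s_I-\int_{t-1}^t\lambda_I(v)g_I(y_i(v))\,dv+O(z_i)+o(1),
\end{equation}
where $o(1)$ refers to $m\to\infty$.

We show that two stores $i,j$ of one region stay close together. Put
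$$b=\lambda_I\,\bigl(g_I(y_i)-g_I(y_j)\bigr),\qquad w(t)=-\int_{t-1}^tb(v)\,dv,\qquad \epsilon=z_i+z_j+o(1).$$
Then $y_i-y_j=w+O(\epsilon)$. So $b=hw+O(\epsilon)$ for a function $h$ with $0\le h\le C_1$, and
$$\dot w(t)=b(t-1)-h(t)w(t)+O(\epsilon).$$
Solve this on $[t,t+1]$, writing $k(v)=\exp(-\int_v^{t+1}h)$. We get
\begin{eqnarray*}
w(t+1)&=&w(t)k(t)+\int_t^{t+1}b(v-1)k(v)\,dv+O(\epsilon),\\
\int_t^{t+1}|b|&\le&|w(t)|(1-k(t))+\int_t^{t+1}|b(v-1)|(1-k(v))\,dv+O(\epsilon).
\end{eqnarray*}
Since $w(t)+\int_t^{t+1}b(v-1)\,dv=0$, we may replace $k$ in the first line by $k-\exp(-C_1)$, which is nonnegative. Adding the two lines, $V(t)=|w(t)|+\int_{t-1}^t|b|$ satisfies
$$V(t+1)\le(1-\exp(-C_1))V(t)+O(\epsilon).$$
As $V$ is bounded, $|y_i(t)-y_j(t)|\le C(\exp(-ct)+\epsilon)$, with constants not depending on $T$.

Average this over $i$ and $j$, and then average \eqref{onelarge} over $i$. With $\bar z$ the average of all the $z_i$, we get for $2\le t\le T$
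$$\|e(t)\|\le C(\exp(-ct)+\bar z)+o(1).$$
Fix $T$ large. Doob's inequality gives $\E\exp(\theta mz_i)\le8\exp(C\theta^2mT)$ for $0<\theta\le1$. By independence,
$$\Pr(\bar z>\eta')\le\bigl[8\exp\bigl(m(C\theta^2T-\theta\eta')\bigr)\bigr]^{KN}.$$
Take $\eta'$ small, then $\theta$ small, and then $m$ large.
\end{proof}

\subsection{Effect of a trap on the equilibrium}

\begin{lemma}\label{away}
If there is a trap, then there are $c>0$ and $m_0$ such that in equilibrium $\E\|x(0)-x^*\|\ge c$ for all $m\ge m_0$ and all $N$.
\end{lemma}

\begin{proof}
Let $P$ be the stationary law, with $u=0$. By moving the time origin, Lemma \ref{noise} applies to every unit interval. Gronwall's inequality bounds $|\xi_k-\Phi^k\xi_0|$ by a constant times $\sup_{[0,k]}\|e\|$. So by property A there is $c_1>0$ such that $P(\xi_0\in\mathcal T,\ \xi_k\notin\mathcal T)\le k\exp(-c_1mN)$ for large $m$. By stationarity, for every positive multiple $j$ of $k$,
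\begin{equation}\label{flux}
P(\xi_0\notin\mathcal T,\ \xi_j\in\mathcal T)=P(\xi_0\in\mathcal T,\ \xi_j\notin\mathcal T)\le j\exp(-c_1mN).
\end{equation}

We next show that entering the trap from near $0$ is more likely than this. Take a point as in property B, and apply $\Phi$ to it a suitable number of times between $1$ and $k$. This gives a state $\xi^\circ$ and a multiple $j\ge2$ of $k$ with $\Phi^{j-1}\xi^\circ\in\Phi^k\mathcal T$. By \eqref{map}, $\xi^\circ(0)=0$, and $\xi^\circ$ and its derivative can be made as small as we like. Define
$$1+u_I(t)=\frac{\phi_I^*+\dot\xi_I^\circ(t)}{\phi_I(x^*-\xi^\circ(t))}\qquad(0\le t\le1),$$
and $u=0$ at other times. Let $Q$ be the law of the network which follows $P$ until time $0$ and then has its sales rates multiplied by $1+u$. The relative entropy of $Q$ with respect to $P$ is at most $CmN\sup\|u\|^2$. Fix $\xi^\circ$ so that this is at most $c_1mN/8$. This also fixes $j$.

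When $\xi_0=0$ and $e=0$, equation \eqref{error} has the solution $x=x^*-\xi^\circ$ on $[0,1]$, and then $\xi_j=\Phi^{j-1}\xi^\circ$. By Gronwall's inequality there is $\eta_0>0$ such that $|\xi_0|\le\eta_0$ and $\sup_{[0,j]}\|e\|\le\eta_0$ together imply $\xi_0\notin\mathcal T$ and $\xi_j\in\mathcal T$.

Suppose that $P(|\xi_0|\le\eta_0)\ge1/2$. For large $m$, Lemma \ref{noise} shows that the event $\mathcal A=\{\xi_0\notin\mathcal T,\ \xi_j\in\mathcal T\}$ has $Q(\mathcal A)\ge1/4$. The relative entropy is at least $Q(\mathcal A)\log(1/P(\mathcal A))-\log2$, so
$$P(\mathcal A)\ge\tfrac1{16}\exp(-c_1mN/2).$$
This contradicts \eqref{flux} for large $m$. Hence $\E|\xi_0|\ge\eta_0/2$. By stationarity $\E|\xi_0|\le C\,\E\|x(0)-x^*\|$.
\end{proof}

\section{The case when $\Gamma$ is not reversible}

In Theorem \ref{converse}, A implies B by Theorem \ref{main}, because $\delta=O(1/N)$ and the stores of a region are alike. Clearly B implies C. We now suppose that $\Gamma$ is not reversible, and construct stores for which C fails.

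\subsection{Choice of the stores}

For a $K\times K$ matrix $A$, let $\Phi_A$ be the linear map obtained from \eqref{map} when $\phi(x)-\phi^*$ is replaced by $A(x-x^*)$. Its spectrum is described in Lemma \ref{roots} of the appendix, through the roots of $\chi(z)=-\mu$, where $\chi(z)=z/(1-\exp(-z))$.

By Lemma \ref{complex} there are $p\in(0,1)^K$ and slopes $\sigma_I>0$ such that the eigenvalues $\mu$ of $A=f'(p)\diag(\sigma)$ have positive real parts and are not all real. Consider the roots of $\chi(z)=-t\mu$ for $t>0$. For small $t$ they all have $\re z<0$. As $\nu$ runs through $(\pi,2\pi)$, the argument of $-\chi(\mathrm i\nu)$ takes every value in $(-\pi/2,0)$. So for some $t$ there is a root on the imaginary axis. Take the least such $t$, and rescale $\sigma$ to make it $1$.

At $t=1$ no root has $\re z>0$. By Lemma \ref{roots}, each root $z=\mathrm i\nu$ on the axis moves with velocity
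$$\frac{dz}{dt}=\frac{\mathrm i\nu}{1+\re\mu+\mathrm i\nu/2},$$
which has positive real part. Write $\Phi_\pm=\Phi_{(1\pm\epsilon)A}$. It follows that there is $\rho\in(0,1)$ such that for all small $\epsilon>0$:
\begin{enumerate}
\item $\Phi_A$ has spectral radius $1$, and no eigenvalue with modulus in $[\rho,1)$;
\item $\Phi_-$ has spectral radius below $1$;
\item $\Phi_+$ has no eigenvalue with modulus in $[\rho,1]$.
\end{enumerate}

We give $g_I$ the larger slope very near the rest point and the smaller slope further away. Fix a small $x_0\in(0,1)$. For $0<r<x_0$ put
$$g_I(1+x)=p_I+\sigma_I\bigl[(1-\epsilon)x+2\epsilon\max(-r,\min(x,r))\bigr],\qquad|x|\le x_0 .$$
Let $g_I$ be zero on $(-\infty,0]$, linear on $[0,1-x_0]$, and constant on $[1+x_0,\infty)$. Take $x_I^*=1$, $s_I=1+f_I(p)$ and $g_I^m(l)=g_I(l/m)$. For small $|\xi|$, Gronwall's inequality gives
\begin{eqnarray}
|\Phi\xi-\Phi_A\xi|&\le&C(\epsilon+|\xi|)|\xi|,\label{near}\\
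|\Phi\xi-\Phi_-\xi|&\le&C(r+|\xi|^2),\label{outer}\\
|\Phi\xi-\Phi_+\xi|&\le&C|\xi|^2\qquad\text{if }|\xi|\le cr,\label{inner}
\end{eqnarray}
with constants not depending on $\epsilon$ or $r$.

\subsection{Construction of a trap}

Write $\xi=\xi_c+\xi_s$ according to the parts of the spectrum of $\Phi_A$ on and inside the unit circle. Fix $\rho<\rho_1<\rho_2<1$. Pass to an equivalent norm with
$$|\xi|=\max(|\xi_c|,|\xi_s|),\qquad|\Phi_A\xi_s|\le\rho|\xi_s|,\qquad|\Phi_A\xi_c|\ge\rho_2|\xi_c| .$$
Let $\mathcal C$ be the cone $|\xi_s|\le|\xi_c|$. Choose $\epsilon_1>0$ with $\rho+\epsilon_1<\rho_1<\rho_2-\epsilon_1$. If $\xi\in\mathcal C$ and $|\xi'-\Phi_A\xi|\le\epsilon_1|\xi|$, then
\begin{equation}\label{cone}
|\xi'_c|\ge\rho_1|\xi|,\qquad|\xi'_s|\le(\rho+\epsilon_1)|\xi| ,
\end{equation}
and so $\xi'\in\mathcal C$. Fix $\epsilon$ so small that this applies to $\xi'=\Phi_+\xi$ and, by \eqref{near}, to $\xi'=\Phi\xi$ for small $|\xi|$.

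For $\xi\in\mathcal C$ we then have $|\Phi_+^j\xi|\ge\rho_1^j|\xi|$. The part of $\xi$ belonging to the spectrum of $\Phi_+$ inside the unit circle contributes at most $C\rho^j|\xi|$. Taking one large $j$ shows that the part belonging to the spectrum outside the circle has norm at least $c|\xi|$. So we can fix $k$ such that
$$|\Phi_+^k\xi|\ge3|\xi|\ \text{ on }\mathcal C,\qquad|\Phi_-^k\xi|\le|\xi|/4\ \text{ on }\mathcal X .$$
By \eqref{outer} and \eqref{inner} there are constants $c_1<C_1$ such that, for all small $r$,
\begin{eqnarray*}
|\Phi^k\xi|\le C_1r/2&&\text{if }|\xi|\le C_1r,\\
|\Phi^k\xi|\ge2|\xi|&&\text{if }\xi\in\mathcal C\text{ and }|\xi|\le c_1r .
\end{eqnarray*}
Fix a small $r$, and put
$$\mathcal T=\{\xi\in\mathcal C:\ \rho_1^kc_1r/2\le|\xi|\le C_1r\}.$$
For $\xi\in\mathcal T$, these bounds and \eqref{cone} give $\rho_1^kc_1r\le|\Phi^k\xi|\le C_1r/2$. By \eqref{cone}, $\Phi^k\xi$ is also at distance at least $cr$ from the complement of $\mathcal C$. This is property A. Any small nonzero point of $\mathcal C$ at least doubles in norm under $\Phi^k$ until it lands in $\mathcal T$, which is property B. So $\mathcal T$ is a trap.

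\subsection{Comparison with the overflow equations}

Lemma \ref{away} gives, for large $m$ and every $N$,
\begin{equation}\label{spread}
\sum_I\sum_la_I(l)\,|l/m-x_I^*|\ge c .
\end{equation}
It remains to see that the same sum for $\pi_I^*$ tends to $0$ as $m\to\infty$. The balance equations of \eqref{single} show that under $\pi_I^*$
$$\E(S_I-l)=m\Lambda_I^*\,\E g_I^m(l),\qquad \Var(l)=\E(S_I-l)-m\Lambda_I^*\Cov(g_I^m(l),l)\le S_I .$$
So $l/m$ concentrates at its mean, and every limit point $x$ of the vector of means satisfies $x+\phi(x)=s$. Let $\varsigma_I$ be the sign of $x_I-x_I^*$. By \eqref{accretive} in the appendix,
$$\|x-x^*\|=-\sum_I\varsigma_I(\phi_I(x)-\phi_I^*)\le0,$$
so $x=x^*$.

For one large $m$, then, \eqref{spread} keeps $\sum_I\|a_I-\pi_I^*\|$ above a positive constant for all $N$. After a change of the unit of time, this network has the original demand rates and constant lead time $m$. So C fails, and Theorem \ref{converse} is proved.
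\begin{flushright} $\qed$ \end{flushright}

\section{Application to a ring of ordinary stores}

We now prove Theorem \ref{ring}. The network satisfies Assumption \ref{bounded} with $B$ not depending on $m$, and $\delta=O(1/m)$. So the statement for exponential lead times follows from Theorem \ref{main}.

For constant lead time, regard each region as a single store with $S_I=m$. It accepts a request with probability $g^m(l)=1-\binom{m-l}{D}/\binom mD$. This is the setting of section \ref{large}, with $N=1$, $s_I=1$, $g(x)=1-(1-x)^D$ on $[0,1]$, and
$$\phi_I(x)=\gamma\,g(x_I)\bigl(1+\alpha(1-g(x_{I-1}))\bigr).$$
The rest point has equal entries $x^*$, given by
\begin{equation}\label{rest}
x^*+\gamma(1-v)(1+\alpha v)=1,\qquad v=(1-x^*)^D .
\end{equation}
An ordinary store with $S=1$ has $F(\Lambda)=1/(1+\Lambda)$. So $p_i=x^*$ solves \eqref{overflow} for the $3m$ stores, and $\ell^*=(1-\alpha)v+\alpha v^2$.

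\subsection{Loss of stability}

Put $v_0=1-1/\gamma$, and restrict $\alpha$ to $[0,4/(v_0D)]$. All estimates in this subsection and the next are for $D\to\infty$. From \eqref{rest} we have $x^*\to0$ and $v\to v_0$. At $x^*$,
$$g'\sim v_0D,\qquad g''\sim-v_0D^2,\qquad g'''=O(D^3).$$
The Jacobian $A=\phi'(x^*)$ has eigenvectors $e_k=(\exp(-2\pi\mathrm ikI/3))_I$, $k=0,1,2$, and eigenvalues
$$\mu_k=b_0-b_1\exp(2\pi\mathrm ik/3),\qquad b_0=\gamma g'(1+\alpha v),\qquad b_1=\gamma\alpha gg' .$$
Here $b_0\sim\gamma v_0D$ and $b_1=(1+o(1))\alpha v_0D$.

By Lemma \ref{roots}, a positive real $\mu$ never gives a root on the imaginary axis, and so by continuity from small $\mu$ it gives only roots with $\re z<0$. This covers $\mu_0$, and all three eigenvalues when $\alpha=0$. The eigenvalue $\mu_1$ gives a root $\mathrm i\nu$ exactly when
\begin{equation}\label{crossing}
\nu=\sqrt3\,b_1,\qquad b_0+b_1/2=-(\nu/2)\cot(\nu/2).
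\end{equation}
The last expression runs from $0$ to $\infty$ as $\nu$ runs from $\pi$ to $2\pi$, and $4\sqrt3>2\pi$. So there is a least $\alpha_0$ in our range at which \eqref{crossing} holds. At $\alpha_0$ we have $\pi<\nu<2\pi$ and $\nu\to2\pi$. The roots $\pm\mathrm i\nu$ are simple, and all others have $\re z<0$.

By Lemma \ref{roots} again,
\begin{equation}\label{slope}
\frac1{\chi'(\mathrm i\nu)}\sim\frac{-2\pi\mathrm i}{(\gamma v_0D)^2},\qquad\re\frac1{\chi'(\mathrm i\nu)}=O(D^{-4}).
\end{equation}
Differentiating \eqref{rest} gives $dx^*/d\alpha=O(1/D)$. Hence $db_0/d\alpha=O(D)$ and $db_1/d\alpha\sim v_0D$. The velocity $-(d\mu_1/d\alpha)/\chi'(\mathrm i\nu)$ of the root therefore has a positive real part of order $1/D$.

\subsection{The periodic solution}

To have a retarded differential equation, replace \eqref{fluid} by
\begin{equation}\label{rfde}
\dot x(t)=\phi(x(t-1))-\phi(x(t))-\Bigl[x(t)-s+\int_{t-1}^t\phi(x(u))\,du\Bigr].
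\end{equation}
Along a solution the bracket is a constant vector times $\exp(-t)$. So solutions which are bounded on the whole line satisfy \eqref{fluid}. The characteristic matrix is $(z+1)\Delta(z)/\chi(z)$, where $\Delta(z)=\chi(z)+A$. The only new root is $-1$.

We use the Hopf bifurcation theorem for smooth retarded equations \cite[Chapters IX and X]{DGVW} in the following form. Suppose that a simple pair of roots crosses the imaginary axis to the right with nonzero speed, that all other roots have negative real parts, and that the cubic coefficient $c_3$ of the normal form has $\re c_3<0$. Then just past the crossing there is a nonconstant periodic orbit which attracts a neighborhood of itself at an exponential rate. There is also a solution which tends to the rest point as $t\to-\infty$ and to this orbit as $t\to\infty$.

The scalar factor $(z+1)/\chi(z)$ multiplies the nonlinear terms of \eqref{rfde} as well as the linear ones. It cancels from the standard formula for $c_3$, which says that $-\chi'(\mathrm i\nu)c_3$ is the coefficient of $e_1$ in
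$$\tfrac12\phi'''(e_1,e_1,\bar e_1)-\phi''\bigl(e_1,\Delta(0)^{-1}\phi''(e_1,\bar e_1)\bigr)-\tfrac12\phi''\bigl(\bar e_1,\Delta(2\mathrm i\nu)^{-1}\phi''(e_1,e_1)\bigr).$$
By cyclic symmetry, $\phi''(e_j,e_k)$ is a multiple of $e_{j+k}$, with indices taken mod $3$. The multiple is $-\gamma v_0D^2(1+o(1))$, since the terms containing $\alpha$ are $O(D)$. The first term above is $O(D^3)$. So is the second, because $\Delta(0)e_0=(1+\mu_0)e_0$. For the third, \eqref{crossing} gives
$$\chi(2\mathrm i\nu)+\mu_2=-\frac\nu2\tan\frac\nu2+\frac{3\mathrm i\nu}2\ \longrightarrow\ 3\pi\mathrm i .$$
The coefficient of $e_1$ is therefore $\mathrm i(\gamma v_0D^2)^2(1+o(1))/(6\pi)$. With \eqref{slope} we obtain
$$c_3=-\frac{D^2}3\,(1+o(1)).$$

Fix a large $D$, and then $\alpha$ slightly above $\alpha_0$. The states of the periodic orbit form a compact set $\mathcal O\subset\mathcal X$ which does not contain $0$. A state $\xi$ determines through \eqref{map} a continuous path on $[0,1]$, which is Lipschitz in $\xi$ and continues as a solution of \eqref{rfde}. So for large $k$ the map $\Phi^k$ halves the distance to $\mathcal O$ of all nearby states. A small closed neighborhood of $\mathcal O$ thus has property A, and the connecting solution gives property B. It is a trap.

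\subsection{Lost sales}

Put $v_I=(1-x_I)^D$, and let $\langle\cdot\rangle$ denote the equilibrium expectation averaged over the three regions. By Lemma \ref{away}, $\langle(v_I-v)^2\rangle\ge c$ for large $m$. As $m\to\infty$,
$$\ell_m=\langle(1-\alpha)v_I+\alpha v_Iv_{I+1}\rangle+o(1).$$
With $b=1-\alpha+2\alpha v$, this gives
$$\ell_m-\ell^*\ge b\,\langle v_I-v\rangle-\alpha\,\langle(v_I-v)^2\rangle-o(1).$$
Consider $v_I-v+g'(x^*)(x_I-x^*)$ as a function of $v_I\in(0,1]$. It vanishes at $v$ together with its derivative, and its second derivative is at least $v/2$. So
$$v_I-v\ge-g'(x^*)(x_I-x^*)+\frac v4(v_I-v)^2 .$$
Little's law gives $1-\langle x_I\rangle=\gamma(1-\ell_m)$, and \eqref{rest} gives $1-x^*=\gamma(1-\ell^*)$. Hence $\langle x_I-x^*\rangle=\gamma(\ell_m-\ell^*)$, and
$$\bigl(1+b\gamma g'(x^*)\bigr)(\ell_m-\ell^*)\ge\Bigl(\frac{bv}4-\alpha\Bigr)\langle(v_I-v)^2\rangle-o(1).$$
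For large $D$ we have $\alpha<bv/4$. This proves Theorem \ref{ring}.
\begin{flushright} $\qed$ \end{flushright}

\section{Appendix}

We collect the facts about the overflow equations, about determinants and about characteristic roots which were used above.

\subsection{Approximate solutions of the overflow equations}

Let $p,p'\in[0,1]^n$. Let $\varsigma_i\in[-1,1]$ satisfy $\varsigma_i(p_i-p_i')=|p_i-p_i'|$. By \eqref{signs}, the Jacobian of $f$ is diagonally dominant by columns. Integrating along the segment from $p'$ to $p$ gives
\begin{equation}\label{accretive}
\sum_i\varsigma_i\bigl(f_i(p)-f_i(p')\bigr)\ge0 .
\end{equation}

\begin{lemma}\label{fixed}
Under Assumption \ref{bounded}, equations \eqref{overflow} have a unique solution. For all $p\in[0,1]^n$, with $C$ depending only on $B$,
$$\sum_i|\Lambda_i(p)-\Lambda_i^*|\le C\sum_i|p_i-F_i(\Lambda_i(p))| .$$
\end{lemma}

\begin{proof}
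A solution $p^*$ exists by Brouwer's theorem. Under \eqref{single} we have $\Lambda F=\E(S-l)$, and differentiation gives
$$\Lambda F'=-\Cov(g(l),l),\qquad\Lambda(\Lambda F)'=\Var(l).$$
The covariance and the variance are at least $\pi(0)\pi(1)g(1)$. So $-C\le F'\le-c$ and $(\Lambda F)'\ge c$ on $[1/B,B]$.

Put $\epsilon_i=|p_i-F_i(\Lambda_i(p))|$, and let $\varsigma_i$ be the sign of $p_i-p_i^*$. If $c|\Lambda_i(p)-\Lambda_i^*|>\epsilon_i$, then $\Lambda_i(p)-\Lambda_i^*$ has the sign $-\varsigma_i$, and so
$$\varsigma_i\bigl(f_i(p)-f_i(p^*)\bigr)\le-c|\Lambda_i(p)-\Lambda_i^*|+C\epsilon_i .$$
Otherwise both differences are $O(\epsilon_i)$, and the same inequality holds with a larger $C$. Sum over $i$ and use \eqref{accretive}. Uniqueness follows by taking $p$ to be another solution.
\end{proof}

\subsection{Matrices which are not reversible}

We use the following result of Br\"and\'en \cite[Theorem 5.6]{Bra}. Let $P$ be a real polynomial of degree at most one in each variable, with no zero at which all variables have positive imaginary parts. Then $\partial_IP\,\partial_JP-P\,\partial_I\partial_JP\ge0$ on $\R^K$.

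\begin{lemma}\label{complex}
Let $\Gamma$ be irreducible and not reversible. There are $p\in(0,1)^K$ and $\sigma_I>0$ such that the eigenvalues of $f'(p)\diag(\sigma)$ have positive real parts and are not all real.
\end{lemma}

\begin{proof}
Let $P(z)$ be the determinant of $\diag(z)-\Gamma^{\mathsf T}$, and let $Y(z)$ be its adjugate. Suppose that $P$ has no zero with all $\im z_I>0$. By Jacobi's identity for minors and the result just quoted, for $I\ne J$,
$$Y_{IJ}Y_{JI}=\partial_IP\,\partial_JP-P\,\partial_I\partial_JP\ge0\qquad\text{on }\R^K .$$
The entries of $Y$ are affine in each variable. Two affine functions of one real variable with nonnegative product are linearly dependent. Where all $z_I$ are large and positive, the inverse matrix $R=Y/P$ has positive entries, by irreducibility. On this set, then, all partial derivatives of $R_{IJ}/R_{JI}$ vanish, and $R_{IJ}=c_{IJ}R_{JI}$ with constants $c_{IJ}>0$.

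Differentiating in $z_1$ gives $R_{I1}R_{1J}=c_{IJ}R_{J1}R_{1I}$. So $c_{IJ}=w_J/w_I$, where $w_I=c_{1I}$ and $w_1=1$. Thus $\diag(w)R$ is symmetric, and so is its inverse. This says that $w_I\gamma_{JI}=w_J\gamma_{IJ}$, contrary to our assumption.

Hence $P$ has a zero $z_I=b_I+\mathrm i/h_I$ with $b_I$ real and $h_I>0$. The real matrix $A_0=\diag(h)(\diag(b)-\Gamma^{\mathsf T})$ has the eigenvalue $-\mathrm i$. For large $\lambda$, Brouwer's theorem gives $p\in(0,1)^K$ with $p_I=\Lambda_I(p)/(b_I+\lambda/h_I)$. Then
$$f'(p)=\diag(p)\bigl(\diag(b_I+\lambda/h_I)-\Gamma^{\mathsf T}\bigr).$$
With $\sigma_I=h_I/p_I$, the matrix $f'(p)\diag(\sigma)$ is similar to $\lambda+A_0$. For large $\lambda$ its eigenvalues have positive real parts.
\end{proof}

\subsection{Spectrum of the linear fluid equation}

Recall that $\chi(z)=z/(1-\exp(-z))$, so that $1/\chi(z)=\int_0^1\exp(-zu)\,du$.

\begin{lemma}\label{roots}
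Let the eigenvalues $\mu$ of $A$ have positive real parts.\\
A) $\Phi_A$ is compact. Its nonzero eigenvalues are the numbers $\exp(z)$ such that $\chi(z)=-\mu$ for some $\mu$.\\
B) Roots with $\re z\ge-c$ satisfy $|z|\le|\mu|(1+\exp(c))$. If $|\mu|<1$, there is no root with $\re z\ge0$.\\
C) A point $\mathrm i\nu$ is a root exactly when $\nu\ne0$ and $\mu=-(\nu/2)(\cot(\nu/2)+\mathrm i)$. In that case
$$\chi'(\mathrm i\nu)=-\frac{\mu\,(1+\re\mu+\mathrm i\nu/2)}{\mathrm i\nu}=\frac12+\frac{\mathrm i}\nu\bigl(\re\mu+|\mu|^2\bigr).$$
\end{lemma}

\begin{proof}
Compactness follows from the Arzel\`a--Ascoli theorem. Putting $A$ in triangular form reduces A to the scalar case. An eigenfunction with eigenvalue $\omega\ne0$ satisfies
$$\xi(0)=0,\qquad\omega\dot\xi=\mu\bigl((1-\omega)\xi-\xi(1)\bigr).$$
So $\dot\xi(u)$ is a multiple of $\exp(zu)$, where $z\omega=\mu(1-\omega)$. Setting $u=0$ gives $\omega=-\mu\int_0^1\exp(zu)\,du$. These two equations are equivalent to $\omega=\exp(z)$ and $\chi(z)=-\mu$.

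Part B follows from the two expressions for $\chi$. Part C follows from $\chi(0)=1$, $\chi(\mathrm i\nu)=(\nu/2)(\cot(\nu/2)+\mathrm i)$ and $z\chi'=\chi\,(1+z-\chi)$.
\end{proof}

By B and Rouch\'e's theorem, the roots in any right half plane depend continuously on $\mu$. This justifies the continuity arguments above.

\end{document}
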